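# Learning Rigid Grammars from Strings: Consistency Becomes NP-Complete at Three Letters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seginer showed that rigid categorial grammars over two letters can be learned from strings in linear time. We determine what happens over larger alphabets. His grammars consist of a base, which builds words, and a loop, which builds sentences. For every fixed alphabet we give a consistent polynomial-time learner for a class with this two-level structure. The class contains all 2-letter rigid languages and all rigid languages of order one. For general rigid grammars the bound of two letters is sharp: it is NP-complete to decide whether a *single* string over *three* letters is generated by any rigid grammar, and this already holds at order two. So, unless P = NP, these languages have no consistent polynomial-time learner whose hypotheses are rigid grammars.

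## 1 Introduction

A classical categorial grammar is *rigid* if it gives each letter one type. Kanazawa [5] proved that rigid grammars are identifiable in the limit from positive strings. When derivation trees are supplied, a grammar can be found quickly by unification [2, 5]. When they are not, the learner also has to find the trees. Costa Florêncio [3] showed that consistent learning from strings is NP-hard when the alphabet is not fixed, and parameterized versions of such problems are studied in [4].

Efficient algorithms are known for special classes. Seginer [9] gave a linear-time learner for rigid grammars over two letters, and remarked that his method does not readily extend to three. Very simple grammars, which are the rigid grammars with only forward slashes and primitive arguments, can be learned in polynomial time over any fixed alphabet [11, 12]. We know of no published result that settles the case of three letters.

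We extend Seginer's result in two ways. First, we show that the division of a grammar into a base and a loop gives polynomial-time learning over every fixed alphabet, with any number of loops and with slashes in both directions. The exponent grows with the alphabet, and we do not claim that this learner is conservative. For two letters, Seginer's algorithm remains the better one.

Second, and mainly, we show that the full class of rigid grammars becomes NP-hard at the very next alphabet size. Three letters, types of order two and a sample of one string suffice. Unless P = NP, none of these numbers can be lowered. The difficulty in the proof is that a single string has to exclude every unintended grammar, however large its types. We do this by counting how often each edge of the grammar's graph is used in a derivation. This develops Seginer's idea of reading the graph from letter counts.

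Section 2 fixes the terminology and states the results. Section 3 gives the learning algorithm, and Sect. 4 treats three letters.

## 2 Paths and Phrases

Types are built from primitive types, among them the distinguished type $t$. A string of type $X/Y$ followed by one of type $Y$ has type $X$, and so does a string of type $Y$ followed by one of type $Y\backslash X$. We call these functor types *forward* and *backward*, and write $X|Y$ for either. A rigid grammar $G$ assigns a type $T_x$ to each letter $x$, and $L(G)$ is the set of strings of type $t$. Types are stored as graphs with shared subtypes.

The *size* $|T|$ of a type is the number of occurrences of primitives in it. Primitives have *order* $0$, and $o(X|Y)=\max(o(X),o(Y)+1)$. The order of a grammar is the largest order of its types. As in [9], the *path* of a letter $x$ starts at $T_x$ and goes from $X|Y$ to $X$ until it reaches a primitive. Sizes decrease strictly along a path.

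A *phrase* is a node of a derivation, identified with the interval it covers. Its *head* is the letter reached by descending through functors. The type of a phrase lies on the path of its head. A derivation of $w$ has $|w|-1$ applications. Every phrase except the root enters exactly one application, as functor or as argument. The two phrases entering an application have different types.

We use the standard interpretation of types in the free group on the primitives (see [7]):
$$\varphi(p)=p,\qquad \varphi(X/Y)=\varphi(X)\varphi(Y)^{-1},\qquad \varphi(Y\backslash X)=\varphi(Y)^{-1}\varphi(X).$$
The *value* of a string is the product of the $\varphi(T_x)$ over its letters. A phrase of type $T$ has value $\varphi(T)$. If $t$ is the only primitive, values are integers and we denote them by $v$.

A learner is *consistent* if each hypothesis generates all the strings seen so far. Its running time is measured in their total length. The *consistency problem* asks whether some grammar of a given class generates all strings of a finite nonempty sample.

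### 2.1 Two-Level Grammars

Start with the tuple of words $w_x=x$, for $x\in\Sigma$. A *move* replaces some $w_x$ by $w_xw_y$ or $w_yw_x$, where $y\ne x$. A *base* is a morphism $h:x\mapsto w_x$ obtained by finitely many moves. Moves are Nielsen transformations, so $h$ extends to an automorphism of the free group on $\Sigma$ and is injective.

A *two-level grammar* is a pair $(h,H)$, where $h$ is a base and $H$ is a rigid grammar of order at most one on a subset of $\Sigma$. Its language is $h(L(H))$.

Taking $h$ to be the identity gives all rigid languages of order at most one. Every 2-letter rigid language is also two-level, by Theorem 1 and Sects. 2.2 and 3.3 of [9]. Each functor edge in the base of Seginer's graph performs a move, and the result is a pair of words $s_\tau,s_\sigma$. A loopless graph generates one word of such a pair. A looping graph generates the language of $S\to s_\tau\mid S^ls_\sigma S^r$, and these two rules form a grammar of order one.

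### 2.2 The Results

**Theorem 1.** *Fix an alphabet of $m$ letters.*

1. *If $m\ge3$, the consistency problem for rigid grammars is NP-complete, even for samples of one string. The same holds for rigid grammars of order at most $d$, for each $d\ge2$.*
2. *If $m\ge3$ and $\mathrm P\ne\mathrm{NP}$, the rigid languages of order at most two have no consistent polynomial-time learner whose hypotheses are rigid grammars (of any order).*
3. *The consistency problem is in P for rigid grammars when $m\le2$, and for rigid grammars of order at most one for every $m$.*

**Theorem 2.** *Fix an alphabet of $m$ letters. Given a sample $D$ of total length $n$, one can list in time $n^{O(m)}$ two-level grammars generating $D$, such that every two-level language containing $D$ contains a listed language. The two-level languages are identified in the limit by a consistent learner which outputs two-level grammars and runs in time $n^{O(m)}$. Both statements also hold with rigid grammars of order at most one in place of two-level grammars.*

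Learners with arbitrary hypotheses are considered in Sect. 4.5.

## 3 Learning Two-Level Grammars

The algorithm has the same two stages as Seginer's. Letter counts no longer single out one base, but there are few enough candidates to try them all.

### 3.1 Inferring the Base

Call a base *visible* in $D$ if each of its words is a letter or a factor of a string in $D$. Moves only extend words, so every base on the way to a visible base is visible. All visible bases can therefore be found by a graph search through at most $(n^2+m)^m$ tuples.

**Lemma 1.** *Let $h$ be a base with $D\subseteq h(\Sigma^*)$, and let $\Gamma$ be the set of letters occurring in $h^{-1}(D)$. Some visible base agrees with $h$ on $\Gamma$.*

*Proof.* Read the moves of $h$ backwards, keeping a set of needed letters which is initially $\Gamma$. Consider a move that attaches $w_y$ to $w_x$. If $x$ is not needed, delete the move. Otherwise keep it and add $y$ to the set.

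At each moment, the kept moves give every needed letter the same word as before. Every word they create is a factor of some $h(x)$ with $x\in\Gamma$, and hence of a string in $D$. ∎

### 3.2 Inferring the Loops

In a grammar of order at most one, every letter in a derivation heads a phrase of primitive type. The type of $x$ thus amounts to a rule $P_x\to\alpha_x\,x\,\beta_x$, where $\alpha_x$ and $\beta_x$ are strings of primitives. The value of $x$ is $\alpha_x^{-1}P_x\beta_x^{-1}$. We identify the grammar with these rules. If all its letters are used, each of its primitives is some $P_x$. We may then take the primitives from a fixed set of size $m$.

**Lemma 2.** *All grammars of order at most one which generate $D$ and assign types exactly to the letters of $D$ can be listed in time $n^{O(m)}$.*

*Proof.* Fix such a grammar and derivations of $D$. For each $x$, choose a shortest phrase $u_x\,x\,u'_x$ of primitive type headed by $x$. Order the letters by the lengths of these phrases. Each letter in $u_xu'_x$ heads a shorter phrase of primitive type, so it precedes $x$.

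Now $u_x$ is a concatenation of phrases whose types spell $\alpha_x$. Hence $\alpha_x$ is the reduced form of the value of $u_x$, and this value depends only on the rules of earlier letters. The same holds for $\beta_x$ and $u'_x$.

So the grammar is determined by the order of the letters, the primitives $P_x$, and the $m$ factors with their marked heads. Try all of these at most $m!\,m^mn^{3m}$ choices. Discard a choice as soon as a computed $\alpha_x$ or $\beta_x$ contains an inverse or is longer than $n$. Test the remaining grammars on $D$ by context-free parsing. ∎

### 3.3 Completing the Inference

**Algorithm 1.** *The input is the set $D$ of the first $i$ strings presented.*

1. *Find all bases $h$ visible in $D$.*
2. *For each $h$ with $D\subseteq h(\Sigma^*)$, compute $h^{-1}(D)$ and apply Lemma 2 to it. Let $\Lambda(D)$ be the list of all resulting pairs $(h,H)$.*
3. *Output the pair in $\Lambda(D)$ generating the fewest strings of length at most $\log_2 i$. Break ties by the length-lexicographic order of descriptions.*

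*Proof of Theorem 2.* Decoding is done by dynamic programming, and step 3 tests $n^{O(m)}$ strings. So the algorithm runs in time $n^{O(m)}$, and it is clearly consistent.

Suppose that $(h,H)$ generates $D$. Restrict $H$ to the letters of $h^{-1}(D)$. By Lemmas 1 and 2, the language of the restricted pair is listed. This proves the first statement.

Let $L$ be the target language. We claim that there is a finite $D^*\subseteq L$ such that every two-level language containing $D^*$ contains $L$. The induction follows Shinohara's argument for grammars with boundedly many rules [10]. We build $D_j$ with this property for grammars typing at most $j$ letters, starting with any singleton $D_0\subseteq L$.

Consider a grammar with $j$ typed letters which generates $D_{j-1}$. If it does so without using all of them, its language contains $L$ by induction. Otherwise its language is among the finitely many in $\Lambda(D_{j-1})$. For each of these that does not contain $L$, add a string of $L$ outside it. This gives $D_j$, and we take $D^*=D_m$.

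Eventually, then, all listed languages contain $L$. Also, some pair with language exactly $L$ is eventually listed, and such a pair stays listed once it appears. Let $G^*$ be the least pair with language $L$ that ever appears. Only finitely many descriptions precede $G^*$. Each of these whose language properly contains $L$ eventually has more strings of length at most $\log_2 i$ than $L$ has. From then on the output is $G^*$.

For grammars of order at most one, use the identity base only. ∎

*Proof of Theorem 1(3).* Lemma 2 handles order at most one. Let $m\le2$. If a rigid grammar generates $D$, then $\Lambda(D)$ is nonempty by Sect. 2.1.

Conversely, take $(h,H)\in\Lambda(D)$ and give any untyped letter the type $t$. Undo the moves of $h$ from last to first. For a move $w_x:=w_xw_y$ replace $T_x$ by $T_x/T_y$, and for a move $w_x:=w_yw_x$ replace it by $T_y\backslash T_x$. In the resulting rigid grammar each word $h(x)$ has the type that $H$ gave to $x$. So this grammar generates $D$. ∎

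## 4 Rigid Grammars over Three Letters

The consistency problems of Theorem 1 are in NP. Guess a functor–argument tree for each string. Unification decides in polynomial time whether a rigid grammar admits these trees, and if so returns a most general one [2, 5]. Substitution never lowers order, so it suffices to check the order of that grammar.

For hardness we use the following problem, proved NP-complete by Räihä and Ukkonen [8]. Given binary strings $u_1,\dots,u_q$ and a number $\kappa$, is there a string of length at most $\kappa$ having every $u_j$ as a subsequence? We may assume $\kappa\le\sum|u_j|$. (Subsequence problems have also been used to show hardness of learning patterns from positive and negative examples [6].)

### 4.1 Merging Sequences

Suppose that $b$ has type $t$ and that $a$ takes three arguments of type $t$ on each side. Writing $S$ for a completed phrase, we get the rewriting rule
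$$SSS\,a\,SSS\to S.\tag{R}$$

*Example 1.* The word $S^3aS^3aS^3$ rewrites to $SaS^3$ and to $S^3aS$. Neither can be rewritten further. A third letter which takes this material as its arguments can therefore be typed in two incompatible ways.

For a sequence $s=(s_1,\dots,s_n)$ of integers $\ge-2$, put
$$\langle s\rangle=S^{5+2s_1}a\,S^{5+2s_2}a\cdots S^{5+2s_n}a\,a .$$
Applying (R) to $\langle s\rangle$ is the same as a *merge* in $s$: two neighbouring entries, both at least $-1$, are replaced by their sum. Define the blocks
$$\omega=(3,-1,-1,-1,0),\qquad \mu_x=(2+x,\,-2,\,-x)\quad(x=0,1).$$
Each has sum zero. Using juxtaposition for concatenation, put $s^0=(0)\,\omega^\kappa$. For $u_j=x_1\cdots x_n$, put
$$s^j=(0)\,\omega^\kappa\mu_{x_1}\omega^\kappa\cdots\mu_{x_n}\omega^\kappa .$$

**Lemma 3.** *The strings $u_j$ have a common supersequence of length at most $\kappa$ iff $s^0,\dots,s^q$ can all be merged into the same sequence.*

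*Proof.* The block $\omega$ can be merged into $\mu_0$, into $\mu_1$, or into $(0)$. In the last case it can then be absorbed by the entry on its left, which is at least $-1$. So if $z_1\cdots z_p$ is a common supersequence with $p\le\kappa$, each $s^j$ merges into $(0)\mu_{z_1}\cdots\mu_{z_p}$.

Conversely, let all $s^j$ merge into $s^*$. The *height* of an entry is the sum of the entries before it. All partial sums of $s^0$ lie in $\{0,1,2,3\}$. Hence each entry $-2$ of $s^*$ has height $2+x$ with $x\in\{0,1\}$. Let $z$ list these bits in order.

Each such entry comes from a segment of $s^0$ in which the partial sum steps from $2$ to $1$. There are only $\kappa$ such steps, so $|z|\le\kappa$. The entries $-2$ of $s^j$ cannot take part in a merge, so they survive in $s^*$ with their heights. Thus $u_j$ is a subsequence of $z$. ∎

### 4.2 The Sample String

List $\langle s^0\rangle,\dots,\langle s^q\rangle$, with repetitions, so that the length $N$ of the list is a multiple of $6$. Replace $S$ by $b$ and call the resulting words $W_1,\dots,W_N$. The sample is the single string
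$$W=cW_1\;Zbabb\;cW_2\;bbabb\;cW_3\cdots bbabb\;cW_N,$$
where
$$Z=(b^3a)^M\;b^{2M+2M'+1}\;(ab^3)^{M'} .$$
We call these three factors the *pieces* of $Z$.

Let $\rho=|W|-|Z|$ and $K=\rho^2$. These do not depend on $M$ or $M'$. Take $M=CK$, where $C$ is a sufficiently large absolute constant. All constants hidden in $O(K)$ below are absolute and independent of $C$. An inequality $M\le O(K)$ is therefore a contradiction.

Let $A$ and $B$ be the numbers of $a$'s and $b$'s in $W$. Choose $M'\in[M,M+5]$ so that $A\equiv4\pmod 6$. Counting letters gives
$$B=5A+1-6N,\qquad A=2M+O(K),\qquad |W|=6A+O(K).$$
The string $W$ can be computed in polynomial time.

Suppose that the sequences merge into a common $s^*$, and write $\langle s^*\rangle=y_1\cdots y_p$. Give $a$ and $b$ the types described in Sect. 4.1. Put $T_c=(\cdots(t/Y_p)\cdots)/Y_1$, where $Y_i=t$ if $y_i=S$ and $Y_i=T_a$ if $y_i=a$. Then every $cW_j$ has type $t$.

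The string $Z$ also has type $t$. Apply (R) to the $a$'s of the third piece from left to right, and then to those of the first piece from right to left. Each step shortens the middle run by two. Finally, apply (R) to the separating $a$'s of $W$ from right to left. So $W$ is generated by a rigid grammar of order two.

For the converse, **fix any rigid grammar generating $W$, and a derivation of $W$**. We must show that the sequences merge into a common one. Replacing all primitives by $t$ preserves the derivation, so we assume that $t$ is the only primitive.

### 4.3 Inferring the Types of $a$ and $b$

We first show that the letter $c$ has little influence on the numbers of phrases of each type.

**Lemma 4.** *We have $v(b)\ne0$. For each type, only $O(K)$ phrases of that type contain a $c$.*

*Proof.* We have $v(a)A+v(b)B+v(c)N=1$, where $2\mid A$, $3\mid B$ and $6\mid N$. So $v(b)$ is odd and $3\nmid v(a)$. In particular, $v(b)\neq0$ and $v(a)+3v(b)\ne0$.

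Call a possible endpoint of a phrase *outer* if it is not strictly inside $Z$. There are $\rho+2$ outer points. A phrase containing $c$ has an outer endpoint, and $O(K)$ phrases have two.

Classify the other phrases containing $c$ by their outer endpoint, by the piece of $Z$ containing the other endpoint, and by the position of that endpoint modulo $4$. There are $O(\rho)$ classes. Two phrases of the same type and class would differ by a nonempty factor of one piece, with length divisible by $4$ and value $0$. But the value of such a factor is a positive multiple of $v(b)$ or of $v(a)+3v(b)$. ∎

**The Private Part of the Path of $c$.** Let $U$ be the first type on the path of $c$ which lies on the path of $a$ or $b$, or is the type of an argument in the derivation. It exists because all paths end in $t$. Call the types before $U$ *private*, and call an application private if its functor has a private type.

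A phrase of private type is headed by $c$ and is neither an argument nor the root. So every occurrence of $c$ heads a phrase of type $U$. As $W$ begins with $c$, all private types are forward. As only $W_N$ follows the last $c$, there are at most $|W_N|$ private types. Hence *there are at most $K$ private applications*.

**Lemma 5.** *Suppose that a non-private type $T$ on the path of $c$ lies on neither of the other paths. Then the path of $a$ or $b$ contains a type $F$ with $|F|>|T|$ whose argument type is not $T_b$.*

*Proof.* The type $U$ is on neither of the other paths, since otherwise $T$ would be. So $U\ne T_b$, all phrases of type $U$ are headed by $c$, and $U$ is the type of some argument. Let $F$ be the type of the corresponding functor. Then $|F|>|U|\ge|T|$.

If $F$ were on the path of $c$, it would be private. Every phrase of type $U$ would then contain a shorter phrase of type $U$, which is impossible. ∎

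**The Path of $a$.** Let $E_1,\dots,E_k$ be, in order, the types on the path of $a$ that are larger than $T_b$. Let $V$ be the next type on that path. If $k=0$, then $V=T_a$.

**Lemma 6.**

1. *Each $E_i$ has argument type $T_b$, and occurs as an argument only in private applications.*
2. *Every non-private type on the three paths that is larger than $T_b$ is one of the $E_i$.*
3. *Each $E_i$ is the functor type of $A+O(K)$ applications, and $k\le6$. At least $A-K$ occurrences of $a$ head phrases of type $V$.*

*Proof.* We prove (1) by induction on $i$. Assume that $E_1,\dots,E_{i-1}$ have argument type $T_b$. They are the only types larger than $E_i$ on the paths of $a$ and $b$. By Lemma 5, the path of $c$ has no further non-private type larger than $E_i$. It follows that $E_1,\dots,E_i$ occur as arguments only in private applications.

Thus at least $A-K$ occurrences of $a$ head a functor of type $E_i$. Let $Y$ be its argument type. By Lemma 4, some phrase of type $Y$ is $c$-free. Take a shortest one, $P$. It contains no application with functor type $E_i$.

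Suppose that $P$ contains an $a$. The largest phrase inside $P$ headed by that $a$ has one of the types $E_1,\dots,E_i$. It is not $P$, since $|Y|<|E_i|$. So it is the argument of a $c$-free, hence non-private, application. This is impossible. Therefore $P$ consists of $b$'s. Two $b$'s cannot combine, so $P=b$ and $Y=T_b$.

Part (2) follows from (1) and Lemma 5. For (3), part (1) shows that at least $A-K$ occurrences of $a$ pass through all the $E_i$ and reach $V$. A phrase of type $E_i$ is headed by $a$ or $c$, so there are at most $A+N$ of them. There are $6A+O(K)$ applications in all, so $k\le6$. ∎

**Lemma 7.** *We have $V=T_b$ and $k=6$, and exactly three of the $E_i$ are backward. Every $c$-free phrase has one of the types $E_1,\dots,E_6,T_b$.*

*Proof.* By Lemma 6(2), a phrase of type $T_b$ can be an argument only of some $E_i$ or of a private functor.

*The paths meet at $T_b$.* Suppose that $V\ne T_b$. Then $T_b$ is not on the path of $a$, so the only $c$-free phrases of type $T_b$ are single $b$'s. By Lemmas 4 and 6, all but $O(K)$ of the $a$'s in the first piece of $Z$ head $c$-free phrases of type $V$. Each such phrase consists of one $a$ and $k$ letters $b$. They are disjoint, and all but at most one lie in that piece. Hence $k(M-O(K))\le3M$, and $k\le3$.

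At most $kA+O(K)$ of the $b$'s are arguments. So $T_b=X|Y$ is the functor type of at least $(5-k)A-O(K)$ applications. These produce at least $2A-O(K)$ phrases of type $X$.

The functor types $E_1,\dots,E_k,T_b$ together account for at least $5A-O(K)$ applications. At most $A+O(K)$ other applications remain, and each uses at most one phrase of type $X$. Since $|X|<|T_b|$, applications of the $E_i$ use none. So some phrase of type $X$ enters an application of $T_b$, necessarily as the argument. Then $X=Y$ and $v(b)=0$, contrary to Lemma 4. Hence $V=T_b$.

*The number of arguments.* Consider a shortest $c$-free phrase with a type outside $\{E_1,\dots,E_k,T_b\}$. It is not a letter, and its functor must have type $T_b$. Its argument is then a shorter $c$-free phrase with a type smaller than $T_b$, a contradiction. So there is no such phrase.

In particular, all arguments of $T_b$ contain $c$. By Lemma 4, $T_b$ is the functor type of only $O(K)$ applications. There are at least $B+A-K=6A-O(K)$ phrases of type $T_b$, and at most $kA+O(K)$ applications use them. So $k=6$.

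*The slashes.* Let $l$ of the $E_i$ be backward, and let $r=6-l$. Consider the prefix of $W$ ending with the first piece of $Z$. Let $g\le M+O(K)$ be the number of phrases of type $T_b$ that are headed by $a$ and lie inside this prefix.

The prefix contains at most $3M+g+O(K)$ phrases of type $T_b$. These include the $l$ left arguments of at least $M-K$ of the $a$'s in the piece. They also include the $r$ right arguments of the head of each of the $g$ phrases. All these arguments are distinct, so
$$lM+rg\le3M+g+O(K).$$
If $l$ is $4$ or $5$, then $r\ge1$ and we get $M\le O(K)$. If $l=6$, we get $3M\le M+O(K)$. Hence $l\le3$. The mirror argument, applied to the suffix starting with the third piece, gives $r\le3$. ∎

### 4.4 Inferring the Type of $c$

We now know that $a$ acts by the rule (R), with $S$ standing for $T_b$. We will not need to know whether $T_b$ is primitive.

**Lemma 8.** *The type $U$ is none of the $E_i$.*

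*Proof.* Suppose that $U=E_i$. A phrase headed by the first letter of $W$ is never the argument of a private functor, since those are forward. By Lemma 6(1), this $c$ passes through $E_i,\dots,E_6$ as a functor. So $E_6$ is forward.

Call a phrase *open* if its type is private or is some $E_j$. Consider an open phrase containing the last letter of $W$. If it is an argument, the application is private, and the result has a private type or type $U$. If it is a functor, it is backward, so its type is $E_j$ with $j<6$. In both cases its parent is open. But the last letter $a$ is open and the root is not. ∎

By Lemmas 6(2) and 8, $|U|\le|T_b|$. So every phrase of type $E_i$ is headed by $a$. A phrase of type $T_b$ is a single $b$, is headed by $a$, or (only when $U=T_b$) is headed by $c$.

The private arguments of the last $c$ are $c$-free. By Lemma 7, every private type therefore has argument type $T_b$ or some $E_i$. Form a word $\beta\in\{a,S\}^*$ by going through these argument types in order. Write $S$ for $T_b$. For $E_i$ write $S^xaS^y$, where $x$ and $y$ count the backward and the forward types among $E_1,\dots,E_{i-1}$.

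Replace each $b$ in $W$ by $S$. Then contract the following phrases in order of increasing length.

- A phrase of type $T_b$ headed by $a$ becomes $S$. This is an application of (R).
- A phrase of type $U$ headed by $c$ becomes $S$ if $U=T_b$, and a new symbol otherwise. This replaces a factor $c\beta$, and we call it a *$c$-step*.

There are exactly $N$ $c$-steps. By Lemma 6(1), every $a$ is eventually removed.

**Lemma 9.** *The $c$-step of the $j$-th $c$ contracts exactly the interval $cW_j$.*

*Proof.* The factor $aa$ occurs $N$ times in $W$, once at the end of each $W_j$. Call these occurrences *markers*. Contractions create no new factor $aa$. While a marker is intact, (R) can remove neither of its letters. So the first step that touches a marker is a $c$-step, which either ends at its first letter or contains all of it.

Suppose that $\beta$ has no factor $aa$. Then $N$ different $c$-steps end at the first letters of the markers. The last letter of $W$ cannot be removed by (R), so one more $c$-step ends there. This is one too many.

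Thus $\beta$ contains $aa$, and every $c$-step removes an intact marker. There are $N$ of each, so every $c$-step removes exactly one. That marker lies to the right of the $c$. By downward induction on $j$, the step of the $j$-th $c$ removes the $j$-th marker.

The $N$-th marker ends $W$, so the only occurrence of $aa$ in $\beta$ is at its end. Every $c$-step therefore ends at its marker. ∎

*Proof of Theorem 1(1) and (2).* The words $W_j$ contain no $c$. By Lemma 9, every $\langle s^j\rangle$ rewrites to $\beta$ by (R) alone. So the sequences merge into a common one, and Lemma 3 gives a supersequence of length at most $\kappa$.

We have shown that on a positive instance $W$ has a rigid grammar of order two, and that on a negative instance it has no rigid grammar at all. Extra letters in the alphabet play no role. This proves (1).

For (2), give $W$ to the learner as its first string and run it for its polynomial time bound. Accept iff it outputs a rigid grammar generating $W$, which can be checked by parsing. This decides the supersequence problem in polynomial time. ∎

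### 4.5 Other Hypotheses

Theorem 1 concerns learners that output rigid grammars. In the PAC model, with labelled random examples, a variant of the construction applies to any hypotheses that can be evaluated in polynomial time.

The *shuffle ideal* of $z$ is the set of strings having $z$ as a subsequence. Angluin et al. [1] showed that polynomial-time PAC learning of shuffle ideals over all fixed alphabets, with any such hypotheses, would solve standard cryptographic problems such as inverting RSA.

**Theorem 3.** *If 3-letter rigid grammars of order at most two are PAC learnable in polynomial time with polynomially evaluable hypotheses, then so are shuffle ideals over every fixed alphabet.*

*Proof.* Let the alphabet be $\{1,\dots,q\}$. Put
$$e(y)=b^{2q+1+y}a\,b^{2q+1-y}a,\qquad f(w_1\cdots w_n)=c\,b^{2q+1}a\,e(w_1)\cdots e(w_n)\,a .$$
In the grammar $G_z$, let $b$ have type $t$, and let $a$ take $q+1$ arguments of type $t$ on each side and yield $t$. Let $c$ take on its right, in order, the types of the remaining letters of $f(z)$, and yield $t$. This grammar has order two and size $O(|z|+1)$ for fixed $q$. It suffices to show that $f(w)\in L(G_z)$ iff $z$ is a subsequence of $w$.

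Subtracting $2q+1$ from the lengths of the runs of $b$ in $f(w)$ gives the sequence $(0,w_1,-w_1,\dots,w_n,-w_n)$. Completing a phrase headed by $a$ adds two neighbouring entries that are both at least $-q$. If $z$ is a subsequence of $w$, each unwanted pair can be added up and absorbed on its left. Then $c$ finds its arguments.

Conversely, take a derivation of $f(w)$. The last letter heads no phrase of type $t$, so it is an argument of type $T_a$ of a functor headed by $c$. This application covers the whole string. Hence the sequence of $z$ arises from that of $w$ by adding neighbours. Its nonzero partial sums, which spell $z$, form a subsequence of those of the sequence of $w$, which spell $w$. ∎

## 5 Conclusion

The separation into a base and a loop, which is automatic for two letters, gives polynomial-time consistent learning over any fixed alphabet. A third letter can break this separation by taking as arguments both the sentences of a loop and the letter that drives it. The resulting choices are enough to make consistency NP-complete for one string.

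Two questions remain. One is whether two-level languages have a learner that is both conservative and polynomial, as they do in Seginer's case. The other concerns rigid grammars with forward slashes only, to which our reduction does not apply, since it uses arguments on both sides of $a$.
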